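# WEIGHTED QUASI-VARIATIONAL INEQUALITIES WITH POINTWISE CONSTRAINTS AND ROSEN'S SHARING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted quasi-variational inequality problems (for short, WQVIP) and constrained Nash equilibrium problems are studied in $L^2$ of an atomless probability space. Strategies take values in compact convex subsets of Euclidean spaces. The constraints are imposed pointwise, are convex, and satisfy a Slater type condition. It is proved that all hemicontinuous weighted monotone convex games with given constraints of this kind have an equilibrium if and only if the constraints are shared in the sense of Rosen. If they are not shared, there is a strongly convex loss with Lipschitz gradient, common to all players, for which no $\varepsilon$-equilibrium exists when $\varepsilon$ is small. A corresponding characterization is proved for WQVIP when the pointwise constraint maps are also lower semicontinuous. An explicit two-person game with linear constraints, a common strongly convex quadratic loss and no equilibrium is given.

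## 1. INTRODUCTION

The constrained Nash equilibrium problem goes back to Debreu [6]. In finite dimensions, a continuous convex game on compact convex sets has an equilibrium whenever the constraint maps are continuous with nonempty closed convex values. Each player may have a constraint of her own. Rosen [18] singled out the case in which all players share one convex constraint. An equilibrium can then be obtained from an ordinary variational inequality; see, for example, [8, 9, 10].

In infinite dimensions, losses are seldom weakly continuous, and monotonicity is used instead. Ansari, Chan and Yang [2] followed this route for games with vector losses. They introduced the weighted quasi-variational inequality problem (for short, WQVIP), used it to obtain Pareto equilibria, and tried to weaken the usual assumptions on the constraint map. This raises the question of which constraints allow an existence theory based on monotonicity alone.

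Two large classes are known. The first consists of shared convex constraints. The second consists of constraint maps that behave well under weak convergence. This approach originates with Mosco [15], and a general form is the theorem of Kanzow and Steck [12, Theorem 4.4] for weakly Mosco continuous maps. Compactness of a state operator plays a similar role in games with state constraints; see, for example, [5, 11].

Constraints that couple the strategies directly, at each instant or in each scenario, need not belong to either class. An example is a capacity bound $x_1(t)+\alpha x_2(t)\le 1$ which only the first player has to respect. The constraint map is Lipschitz and has a convex graph, but it is not weakly Mosco continuous.

In this paper we answer the question for pointwise constraints in $L^2$ of an atomless probability space, with strategies valued in compact convex sets. We assume that each player's constraint is convex in the whole strategy profile, and we impose a Slater type condition. Under these assumptions, *Rosen's sharing condition is necessary as well as sufficient*. If it fails, however slightly, there is a game without approximate equilibria in which all players minimize the same strongly convex function with Lipschitz gradient. For lower semicontinuous pointwise constraint maps with convex feasible sets, under the same Slater type condition, we prove a similar statement. WQVIP is solvable for all hemicontinuous weighted monotone families exactly when a tangential condition reduces it to a variational inequality.

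The sufficiency parts follow from known results. The contribution is the necessity. The closest converse known to us is due to Ernst and Théra [7]. They fix a bounded linear operator on a Hilbert space, and show that its variational inequalities are solvable on all nonempty bounded closed convex sets exactly when it is pseudomonotone in the sense of Brézis. Here the constraints are fixed and the operator varies. Our proof uses the Lipschitz maps without approximate fixed points of Lin and Sternfeld [14], and a regularization in the spirit of Lasry and Lions [13]. The explicit example is built on the map of Alspach [1].

Section 2 contains the formulations and the results quoted from the literature. Section 3 relates the sharing condition to the geometry of the feasible set and gives the example. In Section 4 we prove a general nonexistence theorem and derive both characterizations from it.

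## 2. PRELIMINARIES AND FORMULATIONS

In $\mathbb R^d$ we write $u\cdot v$ for the inner product, $|u|$ for the norm and $\mathbb B$ for the closed unit ball. If $C$ is convex and $z\in C$, then $T_C(z)$ is the closed cone generated by $C-z$. We put $\chi(t)=\max\{-1,\min\{1,t\}\}$.

Let $(\Omega,\Sigma,P)$ be a complete atomless probability space and let $I=\{1,\dots,n\}$. For each $i\in I$, let $Z_i\subset\mathbb R^{d_i}$ be compact and convex with nonempty interior. Put $Z=\prod_i Z_i\subset\mathbb R^d$ and $R=\operatorname{diam}Z$. Let
$$X_i=L^2(\Omega;\mathbb R^{d_i}),\qquad K_i=\{x_i\in X_i:\ x_i(\omega)\in Z_i\text{ a.e.}\},$$
and let $X=\prod_i X_i$ and $K=\prod_i K_i$. Inner products and norms in Hilbert spaces are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

For each $i\in I$, let $g_i:\Omega\times\mathbb R^d\times\mathbb R^{d_i}\to\mathbb R$ be measurable in $\omega$ and jointly continuous in the other variables. Define
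$$a_i(\omega,z)=\{v_i\in Z_i:\ g_i(\omega,z,v_i)\le0\},\qquad a(\omega,z)=\prod_{i\in I} a_i(\omega,z),$$
$$G(\omega,z)=\max_{i\in I}g_i(\omega,z,z_i),\qquad C(\omega)=\{z\in Z:\ G(\omega,z)\le 0\}.$$
Thus $z\in C(\omega)$ if and only if $z\in a(\omega,z)$. The *pointwise constraint maps* are
$$A_i(x)=\{y_i\in K_i:\ y_i(\omega)\in a_i(\omega,x(\omega))\text{ a.e.}\},\qquad A(x)=\prod_{i\in I}A_i(x).$$

The following conditions are assumed throughout, for every $\omega\in\Omega$.

**(H1)** The functions $g_i(\omega,z,\cdot)$ and $G(\omega,\cdot)$ are convex.

**(H2)** $C(\omega)\neq\emptyset$, and there is $\delta(\omega)>0$ such that, for each $z\in C(\omega)$, some $v\in a(\omega,z)$ satisfies $G(\omega,v)\le-\delta(\omega)$.

The Slater type condition (H2) says that the players can move from any feasible profile to a strictly feasible one. It holds, for instance, if one point $v$ with $G(\omega,v)<0$, such as inaction, belongs to $a(\omega,z)$ for all $z\in C(\omega)$. It implies that $G(\omega,\cdot)$ is negative at some interior point of $Z$, so $C(\omega)$ has nonempty interior. When $\omega$ is fixed, we omit it from the notation.

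**Remark 2.1.** Suppose that $a$ does not depend on $\omega$ and has nonempty values on $Z$. Then $A$ is weakly Mosco continuous on $K$, in the sense of [12], only if $a$ is constant on $Z$. Indeed, let $x^k$ equal $z$ on $E_k$ and $z'$ elsewhere, where the $E_k$ are independent events of probability $1/2$. Then $x^k$ converges weakly. Weak limits of points of $A(x^k)$ include all constants in $\frac12(a(z)+a(z'))$, while strong limits take values in $a(z)\cap a(z')$. Mosco convergence requires the first set to lie in the second. Comparing support functions gives $a(z)=a(z')$.

Let $\ell_i$ be positive integers, and let $f_{ij}:K\to X_i$ for $i\in I$ and $j=1,\dots,\ell_i$. For a weight vector $W\in\prod_i(\mathbb R^{\ell_i}_+\setminus\{0\})$, put
$$f^W(x)=\Big(\sum_{j=1}^{\ell_i}W_{ij}f_{ij}(x)\Big)_{i\in I}.$$
The problem introduced in [2] takes the form

$$\text{(WQVIP)}\quad\begin{cases}\text{Find }\bar x\in K\text{ such that }\bar x\in A(\bar x)\text{ and}\\ \langle f^W(\bar x),\bar x-y\rangle\le0\quad\text{for all }y\in A(\bar x).\end{cases}$$

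For $n=\ell_1=1$ this is the usual quasi-variational inequality.

**Definition 2.1.** With respect to $W$, the family $\{f_{ij}\}$ is called

(i) *weighted monotone* if $\langle f^W(y)-f^W(x),y-x\rangle\ge0$ for all $x,y\in K$;

(ii) *weighted quasimonotone* if, for all $x,y\in K$, $\langle f^W(x),y-x\rangle>0$ implies $\langle f^W(y),y-x\rangle\ge0$;

(iii) *weighted hemicontinuous* if $t\mapsto\langle f^W(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in K$.

Weighted monotone families, and the weighted pseudomonotone families of [2], are weighted quasimonotone. We denote by $\mathcal J$ the class of strongly convex functions $J:X\to\mathbb R$ that are Fréchet differentiable with Lipschitz gradient.

**Definition 2.2.** Fix $\omega\in\Omega$.

(i) The constraints are *tangential at $\omega$* if $a(z)\subset z+T_C(z)$ for all $z\in C$.

(ii) A pair $(z^*,\nu)$ is an *exit pair at $\omega$* if $z^*\in\partial C\cap\operatorname{int}Z$, the vector $\nu$ is the only outer unit normal of $C$ at $z^*$, and there is $c>0$ such that every $z\in C$ close to $z^*$ admits $v\in a(z)$ with $\nu\cdot(v-z^*)\ge c$.

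Condition (i) is a local form of the condition used by Harker [10] to pass from variational to quasi-variational inequalities.

**Lemma 2.1.** *Fix $\omega$. Let $\bar z\in C$ and $\bar v\in a(\bar z)$ satisfy $\bar v-\bar z\notin T_C(\bar z)$. If $\operatorname{dist}(\bar v,a(z))\to0$ as $z\to\bar z$ in $C$, then there is an exit pair at $\omega$.*

*Proof.* Let $j$ be the gauge of $C$ centered at an interior point, so that $C=\{j\le1\}$. Clearly $\bar z\in\partial C$. At each boundary point, the normal cone of $C$ is generated by $\partial j$. Hence $p\cdot(\bar v-\bar z)>0$ for some $p\in\partial j(\bar z)$.

The subdifferential of a finite convex function on $\mathbb R^d$ is the convex hull of the limits of gradients at nearby points [16, Theorem 25.6]. So we may take $p=\lim\nabla j(z^k)$ with $z^k\to\bar z$. By homogeneity we may assume that $z^k\in\partial C$. Then $C$ has a unique outer unit normal $\nu^k$ at $z^k$, and $\nu^k\to p/|p|$. Therefore, for some $c>0$ and all large $k$,
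$$\nu^k\cdot(\bar v-z^k)\ge2c.$$
Since $\bar v\in Z$, the vector $\nu^k$ is not an outer normal of $Z$ at $z^k$. Every outer normal of $Z$ at $z^k$ is one of $C$, so $z^k\in\operatorname{int}Z$. Finally, for large $k$ we have $\operatorname{dist}(\bar v,a(z))<c$ for all $z\in C$ near $z^k$. Thus $(z^k,\nu^k)$ is an exit pair. ∎

We shall use the following three known results.

**Theorem 2.1.** [3] *Let $U$ be a nonempty bounded closed convex subset of a Hilbert space $H$. Let $f:U\to H$ be quasimonotone and hemicontinuous, in the sense of Definition 2.1. Then there is $\bar x\in U$ with $\langle f(\bar x),y-\bar x\rangle\ge0$ for all $y\in U$.*

**Theorem 2.2.** [14] *If a convex subset $U$ of a normed space is not totally bounded, then there is a Lipschitz map $S:U\to U$ with $\inf_{u\in U}\|S(u)-u\|>0$.*

**Lemma 2.2.** [17, Chapter 14] *Let $k_1,k_2:\Omega\times\mathbb R^d\to\mathbb R$ be measurable in the first variable and continuous in the second. Suppose that $\{v\in Z:k_1(\omega,v)\le0\}$ is nonempty for a.e. $\omega$. Then there is a measurable $y$ such that $y(\omega)$ minimizes $k_2(\omega,\cdot)$ on this set for a.e. $\omega$.*

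## 3. CONSTRAINED NASH EQUILIBRIUM PROBLEMS

We write $z=(z^i,z_i)$, where $z^i$ collects the components other than the $i$th, and likewise $x=(x^i,x_i)$. In a game, the constraint of player $i$ has the form

$$g_i(\omega,z,v_i)=G_i(\omega,z^i,v_i),\qquad\text{with }G_i(\omega,\cdot)\text{ convex on }\mathbb R^d.\tag{3.1}$$

Then $G=\max_i G_i$, and (H1) holds automatically. Finitely many constraints of one player are combined by taking their maximum.

Let $\Phi_i=(\phi_{i1},\dots,\phi_{i\ell_i}):X\to\mathbb R^{\ell_i}$ be the loss of player $i$. The *constrained Nash equilibrium problem* is

$$\text{(CNEP)}\quad\begin{cases}\text{Find }\bar x\in A(\bar x)\text{ such that, for each }i\in I,\\ \Phi_i(\bar x)-\Phi_i(\bar x^i,y_i)\notin\mathbb R^{\ell_i}_+\setminus\{0\}\quad\text{for all }y_i\in A_i(\bar x).\end{cases}$$

Its solutions are the *Pareto equilibria*. If all $\phi_{ij}$ equal one function $J$, we speak of the game with *common loss* $J$. An *$\varepsilon$-equilibrium* of this game is a point $x\in A(x)$ such that
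$$J(x)\le J(x^i,y_i)+\varepsilon\quad\text{for all }i\in I\text{ and }y_i\in A_i(x).$$
Its Pareto equilibria are its $0$-equilibria.

**Definition 3.1.** Constraints of the form (3.1) are *shared at $\omega$* if
$$a_i(\omega,z)=\{v_i:\ (z^i,v_i)\in C(\omega)\}\quad\text{for all }z\in C(\omega)\text{ and }i\in I.$$

This is the condition of Rosen [18]. It says that an admissible unilateral deviation from a feasible profile never violates the constraint of another player.

**Proposition 3.1.** *Let the constraints have the form (3.1) and satisfy (H2). If they are shared at $\omega$, they are tangential at $\omega$. If they are not shared at $\omega$, there is an exit pair at $\omega$.*

*Proof.* Suppose that they are shared, and let $z\in C$ and $v\in a(z)$. The points $(z^i,v_i)$ lie in $C$, and so does their average $z+(v-z)/n$. Hence $v-z\in T_C(z)$.

Suppose that they are not shared. The inclusion $\supset$ in Definition 3.1 always holds. So there are $l\in I$, $z\in C$ and $\bar v\in Z$, differing from $z$ only in the $l$th component, with
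$$G_l(\bar v)\le0<G(\bar v).$$
Take $z^0\in\operatorname{int}Z$ with $G(z^0)<0$. Replace $z$ and $\bar v$ by $(1-t)z+tz^0$ and $(1-t)\bar v+tz^0$, with $t>0$ small. We may thus assume that $z\in\operatorname{int}C$ and $G_l(\bar v)<0<G(\bar v)$.

Let $\bar z$ be the point where the segment $[z,\bar v]$ meets $\partial C$. A nonzero outer normal $p$ of $C$ at $\bar z$ satisfies $p\cdot(z-\bar z)<0$, and hence $p\cdot(\bar v-\bar z)>0$. So $\bar v-\bar z\notin T_C(\bar z)$.

Since $\bar z^l=\bar v^l$, we have $G_l(u^l,\bar v_l)<0$ for all $u\in C$ near $\bar z$. For these $u$, the point $(u^l,\bar v_l)$ belongs to $a(u)$. It equals $\bar v$ at $u=\bar z$ and depends continuously on $u$. Lemma 2.1 now applies. ∎

The next example shows how an arbitrarily weak unshared coupling can destroy existence.

**Example 3.1.** Let $\Omega=(0,1)$ with Lebesgue measure, $Z_1=Z_2=[0,1]$ and $0<\alpha\le1/2$. Put
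$$G_1(z)=z_1+\alpha z_2-1,\qquad G_2(z)=-1.$$
Condition (H2) holds with $v=0$. Define an affine map on $L^2(0,1)$ by
$$(Tu)(t)=2u(2t\bmod1)-\mathbf 1_{(1/2,1)}(t)+\frac12-\int_0^1u.$$
Consider the strongly convex quadratic common loss
$$J(x)=\frac{13}{2\alpha^2}\|x_1-2\|^2+\frac12\|x_2-Tu\|^2,\qquad u=\frac{1-x_1}{\alpha}.$$
We claim that this game has no equilibrium.

On $K$ we have $|x_2-Tu|\le4/\alpha$ a.e. The adjoint of the linear part of $T$ maps $w$ to $w(t/2)+w((t+1)/2)-\int w$, and so has norm at most $3$ on $L^\infty$. Hence
$$\nabla_{x_1}J(x)\le-13/\alpha^2+12/\alpha^2<0\quad\text{a.e.}$$
At an equilibrium, the first player therefore chooses $x_1=1-\alpha x_2$, that is, $u=x_2$. The second player chooses $x_2=\pi(Tu)$, where $\pi$ is the projection of $\mathbb R$ onto $[0,1]$. With $c=\frac12-\int u$, we obtain for a.e. $t$

$$u(t/2)=\pi(2u(t)+c),\qquad u((t+1)/2)=\pi(2u(t)-1+c).\tag{3.2}$$

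Adding and integrating gives $\int2u=\int\min\{2,\max\{0,2u+c\}\}$. If $c>0$, this forces $u=1$ a.e., and if $c<0$, it forces $u=0$ a.e. Both contradict the definition of $c$. So $c=0$.

Now at most one of the two values in (3.2) lies in $(0,1)$, and neither does if $u(t)\in\{0,1\}$. The measure of $\{0<u<1\}$ is therefore at most half of itself, and $u$ takes only the values $0$ and $1$. By (3.2), $u$ is invariant under the doubling map. This map is ergodic, so $u$ is constant, which contradicts $\int u=\frac12$. For $c=0$, (3.2) is the fixed point equation of Alspach's map [1].

## 4. EXISTENCE AND NONEXISTENCE RESULTS

We show that exit pairs always lead to nonexistence. The idea is that, near an exit pair, a small outward force causes a displacement along the boundary, while a small inward force does not. The sign of the force can therefore be read from the position. We feed this reading back into the force through a map without approximate fixed points. Since the displacement is almost orthogonal to the force, this feedback can be built into a convex function.

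The first lemma provides the feedback map.

**Lemma 4.1.** *There are absolute constants $L\ge1$ and $\kappa\in(0,1)$ with the following property. Let $P_0$ be an atomless probability measure and $U=\{u\in L^2(P_0):|u|\le1\}$. Then there is an $L$-Lipschitz map $\Psi:U\to U$ such that*
$$P_0\{|\Psi(u)|=1\text{ and }\Psi(u)\ne u\}\ge\kappa\quad\text{for all }u\in U.$$

*Proof.* The set $U_0=\{w\in L^2(0,1):|w|\le1\}$ is not totally bounded. By Theorem 2.2, there are a Lipschitz map $S:U_0\to U_0$ and $d_0\in(0,2]$ with $\|S(w)-w\|\ge d_0$ on $U_0$. Put $\kappa=d_0^2/8$ and $L=\max\{1,\operatorname{Lip}(S)/\kappa\}$.

Since $P_0$ is atomless, there are independent random variables $\xi$ and $\zeta$, uniform on $(0,1)$ and $(-1,1)$, respectively. For $u\in U$, define $\hat u\in U_0$ by $\hat u(\xi)=\mathbb E[u\mid\xi]$. Put
$$w=S(\hat u),\qquad\Psi(u)=\chi\Big(\frac{w(\xi)-\zeta}{\kappa}\Big).$$
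The map $\Psi$ is $L$-Lipschitz.

Let $s=\operatorname{sign}(w(\xi)-\zeta)$. Then $\mathbb E[s\mid\xi]=w(\xi)$, so $\|u-s\|\ge\|\hat u-w\|\ge d_0$. As $|u-s|\le2$, it follows that $P_0\{u\ne s\}\ge2\kappa$. The event $\{|w(\xi)-\zeta|<\kappa\}$ has probability at most $\kappa$, and outside it $\Psi(u)=s\in\{-1,1\}$. ∎

The second lemma turns a Lipschitz feedback into a convex gradient, up to an error that is small near the zero set of an affine map.

**Lemma 4.2.** *Let $H,H'$ be Hilbert spaces, and let $\sigma:H\to H'$ be affine with linear part $\sigma_0$ of norm at most $1$. Let $\Lambda:H\to H'$ have bounded range and be $\beta$-Lipschitz, where $\beta\ge1$. For every bounded set $V\subset H$ and every $\theta>0$, there is a convex function $\Gamma:H\to\mathbb R$ with Lipschitz gradient such that*
$$\|\nabla\Gamma(x)-x+\sigma_0^*\Lambda(x)\|\le4\beta^2(\|\sigma(x)\|+\theta)\quad\text{for all }x\in V.$$

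*Proof.* Put $F(x)=x-\sigma_0^*\Lambda(x)$ and
$$\Gamma_0(x)=\frac12\|x\|^2+\sup_{y\in H}\Big\{-\frac12\|x-y\|^2-\langle\Lambda(y),\sigma(x)\rangle\Big\}.$$
The function $\Gamma_0$ is a supremum of continuous affine functions and is bounded above on bounded sets. So it is convex and continuous. Taking $y=x$ gives
$$\Gamma_0(x)\ge\frac12\|x\|^2-\langle\Lambda(x),\sigma(x)\rangle.$$

Let $h\in H$, $s=\|\sigma(x)\|$ and $s'=\|\sigma(x+h)\|\le s+\|h\|$. Using $\|\Lambda(y)-\Lambda(x)\|\le\beta(\|y-x-h\|+\|h\|)$ and maximizing over $\|y-x-h\|$, we get
$$\Gamma_0(x+h)\le\frac12\|x+h\|^2-\langle\Lambda(x),\sigma(x+h)\rangle+\beta\|h\|s'+\frac12\beta^2s'^2.$$
Subtracting the two estimates yields
$$\Gamma_0(x+h)-\Gamma_0(x)-\langle F(x),h\rangle\le\frac12(\|h\|+\beta s')^2\le\frac{\beta^2}{2}(2\|h\|+s)^2.$$
Hence every $p\in\partial\Gamma_0(x)$ satisfies $t\|p-F(x)\|\le\frac12\beta^2(2t+s)^2$ for all $t>0$. Take $t=s/2$, or let $t\to0$ if $s=0$. This gives

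$$\|p-F(x)\|\le4\beta^2\|\sigma(x)\|.\tag{4.1}$$

Let $\Gamma$ be the Moreau envelope of $\Gamma_0$ with parameter $\tau>0$. It is convex with Lipschitz gradient. The vector $p=\nabla\Gamma(x)$ belongs to $\partial\Gamma_0(x-\tau p)$, and its norm does not exceed that of any element of $\partial\Gamma_0(x)$; see [4]. By (4.1), $p$ is bounded for $x\in V$, uniformly in $\tau$. Apply (4.1) at $x-\tau p$. Since $F$ and $\sigma$ are Lipschitz, the assertion follows for small $\tau$. ∎

The third lemma is finite dimensional. It controls all approximate solutions on the whole feasible set.

**Lemma 4.3.** *Fix $\omega$, let $(z^*,\nu)$ be an exit pair at $\omega$, and put $\sigma(z)=\nu\cdot(z-z^*)$. There is an integer $m\ge1$ such that, for each $\varepsilon\in(0,1/(2m)]$, there are rational numbers $\rho,\eta>0$ and a convex function $\varphi:\mathbb R^d\to\mathbb R$ with Lipschitz gradient having the following property. If $z\in C$, $\lambda\in[-1,1]$, $q\in\mathbb R^d$, and the vector*

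$$p=2(z-z^*)+\nabla\varphi(z)-\lambda m\rho\,\nu+q\tag{4.2}$$

*satisfies $p\cdot(z-v)\le\eta$ for all $v\in a(z)$, then*

(i) $|\sigma(z)|\le\varepsilon(\rho+|q|)$;

(ii) $|z-z^*|\le\rho/2$ *if $\lambda=-1$ and $|q|\le\rho/2$;*

(iii) $|z-z^*|\ge\rho$ *if $\lambda=1$ and $|q|\le\rho/2$.*

*Proof.* Translate so that $z^*=0$. Put
$$D=\{z\in\mathbb R^d:G(z)\le0\},\qquad Y=\{v\in Z:G(v)\le-\delta\},\qquad Q=\{tv:\ t\in[0,1],\ v\in Y\}.$$
These sets are convex, and $Y$ and $Q$ are compact. Since $0\in\operatorname{int}Z$, the sets $C$ and $D$ coincide near $0$. So $\nu$ is the only outer unit normal of $D$ at $0$. Consequently $\sigma\le0$ on $D$, and $\sigma(u)=o(|u|)$ as $u\to0$ in $\partial D$.

Decrease the constant $c$ of Definition 2.2 so that $c\le R$ and $Y+c\mathbb B\subset D$. Then $\sigma\le-c$ on $Y$. Put $k=5R/c$ and choose an integer
$$m\ge2+4(k+1)R/c.$$

Given $\varepsilon$, choose a rational $\rho\in(0,c]$ so small that the following hold:

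- $|\sigma(u)|\le\varepsilon^2\rho$ for all $u\in\partial D$ with $|u|\le(k+1)\rho$;
- every $z\in C$ with $|z|\le\rho$ admits $v\in a(z)$ with $\sigma(v)\ge c$.

The set $C'=\{z\in C:\operatorname{dist}(z,\partial D)\ge\varepsilon^2\rho\}$ is a compact subset of $\operatorname{int}D=\{G<0\}$. By continuity of the $g_i$, there is $t_0\in(0,1]$ such that $(1-t_0)z\in a(z)$ for all $z\in C'$. Choose a rational $\eta$ with
$$0<\eta<\min\{\rho R,\ t_0\rho^2/16\}.$$

Finally, put $M_0=2R+R/\varepsilon^2+m\rho+R/\varepsilon$ and $M=R(M_0+\rho)/\rho^2$, and define
$$\varphi(z)=\frac{\sigma(z)^2}{2\varepsilon^2}+\frac M2\operatorname{dist}(z,Q+\rho\mathbb B)^2.$$
Let $b(z)$ be $z$ minus its projection onto $Q+\rho\mathbb B$. Then

$$p=2z+\Big(\frac{\sigma(z)}{\varepsilon^2}-\lambda m\rho\Big)\nu+Mb(z)+q,\qquad b(z)\cdot(z-v)\ge|b(z)|^2\quad(v\in Q).\tag{4.3}$$

Let $z,\lambda,q$ satisfy the hypothesis. If $|q|>R/\varepsilon$, then (i) is trivial and (ii), (iii) are vacuous. So assume that $|q|\le R/\varepsilon$. By (H2), there is $v^0\in a(z)\cap Y$. We proceed in four steps.

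(a) *The point $z$ is close to $Q$.* Since $|p-Mb(z)|\le M_0$, (4.3) gives
$$\rho R>p\cdot(z-v^0)\ge M|b(z)|^2-RM_0.$$
Hence $|b(z)|\le\rho$, that is, $\operatorname{dist}(z,Q)\le2\rho$.

(b) *Assertions (i) and (ii) hold if $z\notin C'$.* Choose $t\in[0,1]$ and $v\in Y$ with $|z-tv|\le2\rho$. We have $tv+tc\mathbb B\subset D$ and $\operatorname{dist}(tv,\partial D)\le3\rho$. So $tc\le3\rho$, and
$$|z|\le2\rho+tR\le k\rho.$$
A point of $\partial D$ nearest to $z$ has norm at most $(k+1)\rho$. Therefore $|\sigma(z)|\le2\varepsilon^2\rho\le\varepsilon\rho$, which proves (i).

Suppose that $\lambda=-1$ and $|q|\le\rho/2$. The coefficient of $\nu$ in (4.3) is then at least $(m-2)\rho$, and $\nu\cdot(z-v^0)\ge c/2$. Thus
$$p\cdot(z-v^0)\ge(m-2)\rho c/2-(2k+1)\rho R\ge\rho R>\eta.$$
So this case does not occur.

(c) *Assertions (i) and (ii) hold if $z\in C'$.* Testing with $v=(1-t_0)z$ gives $p\cdot z\le\rho^2/16$. Since $0\in Q$, we have $b(z)\cdot z\ge0$. Hence
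$$2|z|^2+\frac{\sigma(z)^2}{\varepsilon^2}\le m\rho|\sigma(z)|+|q||z|+\frac{\rho^2}{16}.$$
As $m\varepsilon\le1/2$, we have $m\rho|\sigma(z)|\le\sigma(z)^2/(2\varepsilon^2)+\rho^2/8$. Also $|q||z|\le|z|^2+|q|^2/4$. Therefore
$$|z|^2+\frac{\sigma(z)^2}{2\varepsilon^2}\le\frac{3\rho^2}{16}+\frac{|q|^2}{4},$$
which implies (i) and (ii).

(d) *Assertion (iii) holds.* Suppose that $\lambda=1$, $|q|\le\rho/2$ and $|z|<\rho$. Then $b(z)=0$, and the coefficient of $\nu$ in (4.3) is at most $-m\rho$. Take $v\in a(z)$ with $\sigma(v)\ge c$. Then $\nu\cdot(z-v)\le-c$, and
$$p\cdot(z-v)\ge m\rho c-3\rho R\ge\rho R>\eta,$$
a contradiction. ∎

We can now prove the main nonexistence result.

**Theorem 4.1.** *Assume (H1) and (H2). Suppose that the set of $\omega$ at which there is an exit pair has positive outer measure. Then there are $J\in\mathcal J$ and $\gamma>0$ such that every $x\in K$ with $x\in A(x)$ admits $y\in A(x)$ with*
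$$\langle\nabla J(x),x-y\rangle\ge\gamma.$$

*Proof.* Let $L$ and $\kappa$ be the constants of Lemma 4.1. The proof has three steps.

(a) *We choose data that do not depend on $\omega$.* At each $\omega$ having an exit pair, apply Lemma 4.3 with
$$\beta=8mL,\qquad\varepsilon=\frac{\sqrt\kappa}{128\beta^2}.$$
There are only countably many possible triples $(m,\rho,\eta)$. The triples $(z^*,\nu,\nabla\varphi|_Z)$ lie in a separable space, where the last component carries the uniform norm. Hence there is a set $B\subset\Omega$ of positive outer measure on which $m,\rho,\eta$ are constant and the remaining data vary so little that

- the points $z^*$ differ by at most $\rho/8$;
- the functions $\sigma$ differ on $Z$ by at most $\varepsilon\rho$;
- the vectors (4.2) differ by at most $\eta/(2R)$, for all $z\in Z$, $\lambda\in[-1,1]$ and $q\in\mathbb R^d$.

From now on, $z^*,\nu,\sigma,\varphi$ are the data of one point of $B$. Put
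$$r(z)=\chi\big(8|z-z^*|/\rho-6\big).$$
This function equals $-1$ for $|z-z^*|\le5\rho/8$ and $1$ for $|z-z^*|\ge7\rho/8$.

Let $\omega\in B$, $z\in C(\omega)$, $\lambda\in[-1,1]$ and $q\in\mathbb R^d$. Suppose that the vector (4.2) satisfies $p\cdot(z-v)\le\eta/2$ for all $v\in a(\omega,z)$. Lemma 4.3, applied with the data of $\omega$, then gives

$$|\sigma(z)|\le\varepsilon(2\rho+|q|),\qquad\text{and}\qquad r(z)=\lambda\ \text{ if }|\lambda|=1\text{ and }|q|\le\rho/2.\tag{4.4}$$

(b) *We construct $J$.* Let $\Omega_0\supset B$ be a measurable hull of $B$, so that every measurable subset of $\Omega_0\setminus B$ is null. Let $P_0$ be the normalized restriction of $P$ to $\Omega_0$. Put $H=L^2(P_0;\mathbb R^d)$ and $H'=L^2(P_0)$, and let $\sigma$ and $r$ act pointwise on $H$. With $\Psi$ from Lemma 4.1, define
$$\Lambda(x)=m\rho\,\Psi(r(x)).$$
This map has bounded range and is $\beta$-Lipschitz. Apply Lemma 4.2 with $\theta=\varepsilon\rho$, taking for $V$ the set of $Z$-valued functions in $H$. We obtain a convex $\Gamma$ with Lipschitz gradient such that $q(x):=\nabla\Gamma(x)-x+\Lambda(x)\nu$ satisfies

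$$\|q(x)\|_H\le4\beta^2\big(\|\sigma(x)\|_{H'}+\varepsilon\rho\big)\quad\text{for }x\in V.\tag{4.5}$$

For $x\in X$, put
$$J(x)=\frac12\|x\|^2+P(\Omega_0)\,\Gamma(x|_{\Omega_0})+\int_{\Omega_0}\big(\varphi(x)-2z^*\cdot x\big)\,dP.$$
Then $J\in\mathcal J$. Write $\lambda=\Psi(r(x|_{\Omega_0}))$ and $q=q(x|_{\Omega_0})$. Almost everywhere on $\Omega_0$ we have
$$\nabla J(x)=2(x-z^*)+\nabla\varphi(x)-\lambda m\rho\,\nu+q,$$
which has the form (4.2).

(c) *We show that there is no approximate solution.* Put
$$\gamma=\frac{\eta P(\Omega_0)}{2}\min\Big\{\frac\kappa4,\ \frac{\varepsilon^2\rho^2}{R^2}\Big\}.$$
Let $x\in A(x)$ and define
$$e(\omega)=\max_{v\in a(\omega,x(\omega))}\nabla J(x)(\omega)\cdot(x(\omega)-v).$$
Then $e\ge0$ a.e. By Lemma 2.2, $e$ is measurable and $\int e\,dP=\langle\nabla J(x),x-y\rangle$ for some $y\in A(x)$.

Suppose that $\int e\,dP<\gamma$. The set $N=\{\omega\in\Omega_0:e(\omega)>\eta/2\}$ then satisfies
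$$P_0(N)\le\min\{\kappa/4,\ \varepsilon^2\rho^2/R^2\}.$$
By step (a), the triple $(x(\omega),\lambda(\omega),q(\omega))$ satisfies (4.4) on $B\setminus N$, apart from a null set. The set where it fails to satisfy (4.4) is measurable. By the choice of $\Omega_0$, it follows that (4.4) holds a.e. on $\Omega_0\setminus N$.

On $N$ we have $|\sigma(x)|\le R$. Therefore
$$\|\sigma(x)\|_{H'}\le\varepsilon(3\rho+\|q\|_H).$$
Since $4\beta^2\varepsilon=\sqrt\kappa/32$, inequality (4.5) yields
$$\|q\|_H\le\frac{\sqrt\kappa}{32}(4\rho+\|q\|_H),\qquad\text{and so}\qquad\|q\|_H\le\frac{\sqrt\kappa\,\rho}{4}.$$
By Chebyshev's inequality, $P_0\{|q|>\rho/2\}\le\kappa/4$. The second part of (4.4) now shows that
$$P_0\{|\lambda|=1\text{ and }\lambda\ne r(x)\}\le\kappa/2.$$
As $\lambda=\Psi(r(x|_{\Omega_0}))$, this contradicts Lemma 4.1. ∎

We first draw the consequence for (WQVIP).

**Theorem 4.2.** *Assume (H1) and (H2), and let $a(\omega,\cdot)$ be lower semicontinuous on $C(\omega)$ for each $\omega$. The following statements are equivalent.*

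(a) *The constraints are tangential at almost every $\omega$.*

(b) *For every weight vector $W$, (WQVIP) has a solution for each family that is weighted hemicontinuous and weighted quasimonotone with respect to $W$.*

(c) *For every $J\in\mathcal J$ and every $\varepsilon>0$, there is $x\in A(x)$ such that $\langle\nabla J(x),x-y\rangle\le\varepsilon$ for all $y\in A(x)$.*

*The implication (a) $\Rightarrow$ (b) does not require lower semicontinuity.*

*Proof.* (a) $\Rightarrow$ (b). The set $U=\{x\in X:x(\omega)\in C(\omega)\text{ a.e.}\}$ is bounded, closed and convex, and it is nonempty by Lemma 2.2. By Theorem 2.1, there is $\bar x\in U$ such that $p=f^W(\bar x)$ satisfies $\langle p,y-\bar x\rangle\ge0$ for all $y\in U$.

By Lemma 2.2, choose $y^0\in U$ so that $y^0(\omega)$ minimizes $v\mapsto p(\omega)\cdot v$ on $C(\omega)$. The function $p\cdot(y^0-\bar x)$ is nonpositive and has nonnegative integral, so it vanishes a.e. Thus, for a.e. $\omega$, we have $p(\omega)\cdot h\ge0$ for all $h\in T_{C(\omega)}(\bar x(\omega))$. By (a), this applies to $h=y(\omega)-\bar x(\omega)$ for each $y\in A(\bar x)$. Integration shows that $\bar x$ solves (WQVIP).

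(b) $\Rightarrow$ (c). Take $f_{ij}=\nabla_{x_i}J$ and $W_{ij}=1/\ell_i$, so that $f^W=\nabla J$.

(c) $\Rightarrow$ (a). By lower semicontinuity and Lemma 2.1, there is an exit pair at every $\omega$ at which the constraints are not tangential. If (a) fails, these points form a set of positive outer measure. Theorem 4.1 then contradicts (c). ∎

For games, no semicontinuity assumption is needed.

**Theorem 4.3.** *Let the constraints have the form (3.1) and satisfy (H2). The following statements are equivalent.*

(a) *The constraints are shared at almost every $\omega$.*

(b) *For every weight vector $W$, (WQVIP) has a solution for each family that is weighted hemicontinuous and weighted quasimonotone with respect to $W$.*

(c) *(CNEP) has a solution whenever each $\phi_{ij}$ is convex and Gâteaux differentiable in $x_i$, and the family $\{\nabla_{x_i}\phi_{ij}\}$ is weighted hemicontinuous and weighted quasimonotone with respect to some $W$ with positive entries.*

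(d) *For every $J\in\mathcal J$ and every $\varepsilon>0$, the game with common loss $J$ has an $\varepsilon$-equilibrium.*

*Proof.* (a) $\Rightarrow$ (b). This follows from Proposition 3.1 and Theorem 4.2.

(b) $\Rightarrow$ (c). We use the scalarization argument of [2]. Let $\bar x$ solve (WQVIP) with $f_{ij}=\nabla_{x_i}\phi_{ij}$, and let $y_i\in A_i(\bar x)$. Testing with $y=(\bar x^i,y_i)\in A(\bar x)$ and using convexity in $x_i$, we get
$$W_i\cdot\Phi_i(\bar x)\le W_i\cdot\Phi_i(\bar x^i,y_i).$$
Since $W_i$ has positive entries, $\bar x$ is a Pareto equilibrium.

(c) $\Rightarrow$ (d). Take $\phi_{ij}=J$ and $W_{ij}=1/\ell_i$.

(d) $\Rightarrow$ (a). Suppose that (a) fails. By Proposition 3.1, Theorem 4.1 applies and provides $J$ and $\gamma$. Let $L_J$ be a Lipschitz constant of $\nabla J$, and put $t=\min\{1,\gamma/(nL_JR^2)\}$.

Let $x\in A(x)$. There are $i\in I$ and $y_i\in A_i(x)$ with $\langle\nabla_{x_i}J(x),x_i-y_i\rangle\ge\gamma/n$. The point $x_i+t(y_i-x_i)$ belongs to $A_i(x)$, and
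$$J(x)-J\big(x^i,x_i+t(y_i-x_i)\big)\ge\frac{t\gamma}{n}-\frac{L_Jt^2R^2}{2}\ge\frac{t\gamma}{2n}.$$
Hence there is no $\varepsilon$-equilibrium for $\varepsilon<t\gamma/(2n)$. ∎

**Remark 4.1.**

(a) Gradients of functions in $\mathcal J$ are strongly monotone. So Theorems 4.2 and 4.3 remain true if "quasimonotone" is replaced by "pseudomonotone" or by "monotone".

(b) The nonexistence is stable. If $J$ and $\gamma$ are as in Theorem 4.1, then (WQVIP) has no solution for any family with $\|f^W(x)-\nabla J(x)\|\le\gamma/(2R)$ on $K$.

(c) In Theorem 4.3, suppose that the constraints are not shared, and that $a$ is independent of $\omega$ and continuous with nonempty values on $Z$. Restrict the game constructed above to strategies that are constant on the cells of a finite partition of $\Omega$. The restricted game has an equilibrium by [6]. Yet at every such equilibrium, some player can gain at least $t\gamma/(2n)$ in the original game, however fine the partition is.

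**Remark 4.2.**

(a) Condition (H2) cannot be replaced by the mere existence of a strictly feasible point. Let $Z=[0,1]^2$, $G_1=z_1-2z_2$ and $G_2=z_2-2z_1$. The point $(1,1)$ is strictly feasible, and the constraints are not shared. However, $a(0)=\{0\}$, so $x=0$ is an equilibrium of every game.

(b) Lemma 4.3 of [2] asserts that convexity in each argument implies weighted monotonicity. This is not correct. For two scalar players with common loss $x_1x_2$, the expression in Definition 2.1 (i) is $(W_1+W_2)(y_1-x_1)(y_2-x_2)$, which takes both signs. For this reason the monotonicity condition in Theorem 4.3 (c) is a separate assumption.

(c) The loss in Theorem 4.1 couples different points of $\Omega$ and need not be quadratic. We make no claim about narrower classes of losses, apart from Example 3.1. We also leave open the case of shared constraints whose feasible sets $C(\omega)$ are not convex.

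## REFERENCES

1. D. E. Alspach, A Fixed Point Free Nonexpansive Map, *Proceedings of the American Mathematical Society*, **82** (1981), 423-424.

2. Q. H. Ansari, W. K. Chan and X. Q. Yang, Weighted Quasi-Variational Inequalities and Constrained Nash Equilibrium Problems, *Taiwanese Journal of Mathematics*, **10** (2006), 361-380.

3. D. Aussel and N. Hadjisavvas, On Quasimonotone Variational Inequalities, *Journal of Optimization Theory and Applications*, **121** (2004), 445-450.

4. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

5. M. Bongarti and M. Hintermüller, *State Constrained Convex Nash Equilibrium Problems Coupled with Linear Hyperbolic PDEs*, Preprint, arXiv:2607.13299, 2026.

6. G. Debreu, A Social Equilibrium Existence Theorem, *Proceedings of the National Academy of Sciences USA*, **38** (1952), 886-893.

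7. E. Ernst and M. Théra, A Converse to the Lions-Stampacchia Theorem, *ESAIM: Control, Optimisation and Calculus of Variations*, **15** (2009), 810-817.

8. F. Facchinei, A. Fischer and V. Piccialli, On Generalized Nash Games and Variational Inequalities, *Operations Research Letters*, **35** (2007), 159-164.

9. F. Facchinei and C. Kanzow, Generalized Nash Equilibrium Problems, *Annals of Operations Research*, **175** (2010), 177-211.

10. P. T. Harker, Generalized Nash Games and Quasi-Variational Inequalities, *European Journal of Operational Research*, **54** (1991), 81-94.

11. M. Hintermüller, T. Surowiec and A. Kämmler, Generalized Nash Equilibrium Problems in Banach Spaces: Theory, Nikaido-Isoda-Based Path-Following Methods, and Applications, *SIAM Journal on Optimization*, **25** (2015), 1826-1856.

12. C. Kanzow and D. Steck, Quasi-Variational Inequalities in Banach Spaces: Theory and Augmented Lagrangian Methods, *SIAM Journal on Optimization*, **29** (2019), 3174-3200; arXiv:1810.00406.

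13. J.-M. Lasry and P.-L. Lions, A Remark on Regularization in Hilbert Spaces, *Israel Journal of Mathematics*, **55** (1986), 257-266.

14. P. K. Lin and Y. Sternfeld, Convex Sets with the Lipschitz Fixed Point Property Are Compact, *Proceedings of the American Mathematical Society*, **93** (1985), 633-639.

15. U. Mosco, *Implicit Variational Problems and Quasi Variational Inequalities*, in *Nonlinear Operators and the Calculus of Variations*, Lecture Notes in Mathematics 543, Springer, Berlin, 83-156, 1976.

16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

17. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

18. J. B. Rosen, Existence and Uniqueness of Equilibrium Points for Concave N-Person Games, *Econometrica*, **33** (1965), 520-534.
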